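# On the Tractability of Learning from Coarse Boolean Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In many learning problems a random Boolean vector is hidden, and we only observe a constraint that it satisfies. The likelihood of such coarse data is usually not concave in the probabilities, and it can be #P-hard to evaluate. We study when a product distribution can nevertheless be learned. We prove that, after a standard change of variables, the log-likelihood of a constraint is concave exactly when its solutions are the spanning sets of a matroid. For these constraints we give a polynomial-time learner with nearly optimal sample complexity. We then classify every finite constraint language that contains the literals: maximum likelihood is tractable for three explicit classes and NP-hard to approximate otherwise. As an application, undirected independent cascades can be learned in polynomial time from seed sets and final outcomes alone, whereas maximum likelihood for directed cascades is NP-hard.

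## 1 Introduction

Data are *coarse* when the learner sees a set containing the sample instead of the sample itself. For the mean of a Gaussian, this problem is well understood. Estimation is hard for general sets (Fotakis et al., 2021) and efficient for convex sets whenever the mean is identifiable (Kalavasis et al., 2026). Much coarse data is Boolean, however. We see which nodes an epidemic reached, but not which edges transmitted it, or which items ended up in one cluster, but not which links joined them. To our knowledge, no counterpart of convexity is known here. We therefore ask *from which coarse observations a Boolean product distribution can be learned in polynomial time*.

In Section 3, we show that matroids take the place of convex sets. They describe exactly the observations whose log-likelihood is concave in the rates $-\log(1-p_i)$. In Section 4, we turn this into a learner that uses $\tilde O(n/\epsilon^2)$ samples and makes no assumption on the true probabilities.

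In Section 5, we prove a dichotomy for maximum likelihood. Apart from matroids and their mirror images, the only tractable languages consist of lattices.

Section 6 applies these results to learning cascades without timestamps. Narasimhan et al. (2015) showed that polynomially many samples suffice for this task, but their polynomial-time algorithm needs the activation times. We remove this requirement for all undirected networks.

## 2 Coarse Boolean Data

We identify an assignment to $n$ Boolean variables with the set $X\subseteq[n]$ of its true variables. A *constraint* is a nonempty family $C$ of assignments, which we often write as a formula. It is *monotone* if it is closed under supersets. A *restriction* of $C$ is a constraint obtained by fixing some variables. For $p\in[0,1]^n$, the probability of $C$ is

$$P_p(C)=\sum_{X\in C}\ \prod_{i\in X}p_i\prod_{i\notin X}(1-p_i).$$

**Definition 2.1.** The log-likelihood of a distribution $\mathcal D$ over constraints is $L(p)=\mathbb E_{C\sim\mathcal D}\log P_p(C)$. A vector $\hat p$ is *$\epsilon$-optimal* if $L(\hat p)\ge\max_pL(p)-\epsilon$.

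For a data set, $\mathcal D$ is uniform over a list of constraints. The *rate* of variable $i$ is $\theta_i=-\log(1-p_i)$, and we also write $P_\theta$ and $L(\theta)$.

**Example 1.** The constraint $x\lor y$ has probability 1 at $p=(1,0)$ and at $p=(0,1)$, but probability $3/4$ at their midpoint. So its log-likelihood is not concave in $p$. In the rates it equals $\log(1-e^{-\theta_x-\theta_y})$, which is concave.

A *matroid* on a set $F$ is a nonempty family of *independent* subsets that is closed under taking subsets and has the augmentation property: if $I,J$ are independent and $|I|<|J|$, then $I+j$ is independent for some $j\in J\setminus I$. A set is *spanning* if it contains a *basis*, that is, a maximal independent set. The complements of the spanning sets are the independent sets of the *dual* matroid.

## 3 From Matroids to Concavity

**Definition 3.1.** A constraint is *matroidal* if it is the family of spanning sets of a matroid on some $F\subseteq[n]$.

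Variables outside $F$ are forced to be false, and variables of $F$ that lie in no basis are unconstrained. Examples include:

- conjunctions of literals, which describe missing values;
- "at least $k$ of these variables are true";
- "the selected edges have exactly these connected components";
- "the selected vectors span exactly this subspace".

We use two known results. A set $J\subseteq\mathbb N^k$ of vectors with equal coordinate sum is *M-convex* if, whenever $\alpha,\beta\in J$ and $\alpha_i>\beta_i$, there is a $j$ with $\alpha_j<\beta_j$ and $\alpha-e_i+e_j\in J$.

**Fact 1** (Brändén & Huh, 2020, Theorems 2.30 and 3.10). If $J$ is nonempty and M-convex, then $\sum_{\alpha\in J}\prod_i w_i^{\alpha_i}/\alpha_i!$ is log-concave on the positive orthant.

**Fact 2** (Schrijver, 2003, Theorem 39.1). In the definition of a matroid, it suffices to require augmentation when $|I\setminus J|=1$ and $|J\setminus I|=2$.

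**Theorem 3.2.** *The function $\theta\mapsto\log P_\theta(C)$ is concave on $(0,\infty)^n$ if and only if $C$ is matroidal. A monotone constraint is matroidal if and only if it has no restriction $x\lor(y\land z)$.*

*Proof.* Let $C$ be matroidal. Each variable outside $F$ contributes a linear term $-\theta_i$, so assume $F=[n]$. Add a blank element $0$ that lies in no basis. For $d\ge n$, let $J_d$ contain the vectors $\alpha\in\mathbb N^{\{0,\dots,n\}}$ of sum $d$ whose support is spanning.

We check that $J_d$ is M-convex. Let $\alpha,\beta\in J_d$ with $\alpha_i>\beta_i$. If the support of $\alpha-e_i$ is spanning, any $j$ with $\alpha_j<\beta_j$ works. Otherwise $\alpha_i=1$, $\beta_i=0$, and the support of $\alpha-e_i$ contains all but one element of a basis. By augmentation, some $j$ in the support of $\beta$ makes it spanning again. This $j$ differs from $i$ and has $\alpha_j=0<\beta_j$.

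Now make $d$ independent draws, each equal to $i\in[n]$ with probability $w_i=\theta_i/d$ and blank with probability $w_0=1-\sum_i\theta_i/d$. The drawn elements are spanning with probability

$$d!\sum_{\alpha\in J_d}\prod_{i=0}^n\frac{w_i^{\alpha_i}}{\alpha_i!}.$$

As $w$ is affine in $\theta$, Fact 1 makes this log-concave in $\theta$ wherever $\sum_i\theta_i<d$. As $d\to\infty$, the counts of $1,\dots,n$ converge to independent Poisson variables with means $\theta_i$. Count $i$ is then positive with probability $p_i$. So the display converges to $P_\theta(C)$, which is therefore log-concave.

Conversely, suppose $P_\theta(C)$ is log-concave. Then it has the following property.

$(*)$ On every line segment, its value is at least the smaller of its values at the endpoints.

By continuity, $(*)$ extends to $[0,\infty)^n$. It passes to restrictions by setting rates to zero or letting them tend to infinity.

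Let $A,B\in C$. As $t\to\infty$, the probability of $C$ tends to 1 at $t\mathbf 1_A$ and at $t\mathbf 1_B$, and hence at their midpoint. So $A\cup B\in C$, and $C$ has a largest member $F$. The point $t\mathbf 1_A+\mathbf 1_{F\setminus A}$ lies between $t\mathbf 1_A$ and $t\mathbf 1_F$, so the probability tends to 1 there as well. The limiting distribution gives positive mass to every set between $A$ and $F$, so all these sets belong to $C$.

Thus $\mathcal I=\{F\setminus X:X\in C\}$ is closed under subsets. If it is a matroid, then $C$ consists of the spanning sets of its dual. If not, Fact 2 gives a set $H$ and distinct $x,y,z\notin H$ with

$$H+x,\ H+y+z\in\mathcal I,\qquad H+x+y,\ H+x+z\notin\mathcal I.$$

Fix the variables of $F\setminus(H+x+y+z)$ to true and all others except $x,y,z$ to false. The restriction is $x\lor(y\land z)$. As $t\to0$, its probability is $(1+o(1))t^2$ at the rates $(t^2,0,0)$ and $(0,t,t)$, but $(3/4+o(1))t^2$ at their midpoint. This contradicts $(*)$.

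For a monotone constraint, $\mathcal I$ is closed under subsets by definition. So if the constraint is not matroidal, it has this restriction. If it has this restriction, it violates $(*)$ and cannot be matroidal. ∎

## 4 Learning by Sampling

Concavity alone does not give an algorithm. The probability that a random subgraph is connected is #P-hard to compute (Provan & Ball, 1983), and it can be too small to estimate by simulation. We instead use the weighted model estimator of Maene et al. (2024), which expresses the gradient through samples conditioned on the constraint. In the rates it reads

$$\frac{\partial\log P_\theta(C)}{\partial\theta_i}=\mathbb E_{M\sim P_\theta(\cdot\mid C)}\left[\frac{\mathbb 1(i\in M)}{p_i}-1\right].\tag{1}$$

This holds because the bracket is the derivative of $\log P_\theta(\{M\})$. For matroids, the required samples can be drawn efficiently.

**Fact 3** (Anari et al., 2019). Consider a matroid on $n$ elements, given by an independence oracle, with positive element weights. Weigh each basis by the product of its element weights. One can sample a basis proportionally to its weight, up to total variation error $\tau$. One can also estimate the total weight within a factor $1\pm\tau$ with probability $1-\tau$. Both take time polynomial in $n$, $1/\tau$ and the bit length of the weights.

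We assume that a matroidal constraint is given by its largest member $F$ and a polynomial-time membership test.

**Theorem 4.1.** *Given samples from any distribution over matroidal constraints, an $\epsilon$-optimal vector can be found with probability $1-\delta$ in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.*

*Proof.* We run projected gradient ascent on the rates, with one conditional sample per step. The full proof is in Appendix A. ∎

Next, suppose that the data come from a true vector $p^*$. A context $z$ is drawn from an unknown distribution and determines a partition of the assignments into matroidal constraints. Independently, $X$ is drawn from $P_{p^*}$. We observe the part that contains $X$. Let $Q_{p,z}$ be the distribution of this part when $X\sim P_p$.

**Theorem 4.2.** *For every $p^*\in[0,1]^n$, given*

$$m=O\left(\frac{n\log(2n/\epsilon)+\log(1/\delta)}{\epsilon^2}\right)$$

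*observations, a polynomial-time algorithm returns $\hat p$ such that, with probability $1-\delta$,*

$$\mathbb E_z\left[\mathrm{TV}(Q_{\hat p,z},Q_{p^*,z})^2\right]\le\epsilon^2.$$

*Proof.* See Appendix A. ∎

Three consequences are worth noting.

1. The sample size is optimal up to the logarithm, as fully observed product distributions already need $\Omega(n/\epsilon^2)$ samples.
2. The true vector need not be identifiable or bounded away from 0 and 1.
3. Suppose the coarsening is $\alpha$-information preserving (Fotakis et al., 2021), meaning that it retains an $\alpha$ fraction of every total variation distance to $P_{p^*}$. Then accuracy $\alpha\epsilon$ recovers the hidden distribution within $\epsilon$.

## 5 The Boundary of Tractability

A likelihood that is not concave might still be easy to maximize. To determine when this happens, we fix the kinds of observations that may occur.

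**Definition 5.1.** A *language* $\Gamma$ is a set of constraints that includes the literals $x$ and $\neg x$. An instance of $\mathrm{ML}(\Gamma)$ is a list of members of $\Gamma$, each applied to a tuple of distinct variables. The task is to find an $\epsilon$-optimal vector for this data set.

A constraint is *co-matroidal* if it becomes matroidal when all variables are negated. It is a *lattice* if it is closed under union and intersection.

**Theorem 5.2.** *Let $\Gamma$ be a finite language. If all its members are matroidal, or all are co-matroidal, or all are lattices, then $\mathrm{ML}(\Gamma)$ can be solved in time polynomial in the input size and $1/\epsilon$. Otherwise, $\mathrm{ML}(\Gamma)$ is NP-hard for some constant $\epsilon>0$.*

*Proof.* See Appendix A. ∎

For example, observations $x\lor y$ are tractable, and so are observations $x\to y$, but data that mix the two are NP-hard. For monotone observations, the classification needs no bound on the number of variables per constraint.

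**Corollary 5.3.** *Let $\Gamma$ consist of the literals and any family of monotone formulas. If none of them has the restriction $x\lor(y\land z)$, then $\mathrm{ML}(\Gamma)$ can be solved in randomized polynomial time. Otherwise, it is NP-hard for some constant $\epsilon>0$.*

*Proof.* The first case follows from Theorems 3.2 and 4.1. A formula with this restriction is not matroidal. It is also not closed under intersection, so it is neither co-matroidal nor a lattice. Theorem 5.2 applies to this formula together with the literals. ∎

## 6 Cascades without Timestamps

In the independent cascade model (Kempe et al., 2003), each of $n$ edges is live independently with its own probability. A seed set $S$ activates the set $A$ of nodes that it can reach along live edges. We observe only the pair $(S,A)$, with $S$ drawn from an arbitrary distribution. If the network is unknown, we take all pairs of nodes as edges.

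**Theorem 6.1.** *Theorems 4.1 and 4.2 apply to cascades on every undirected network. In particular, $\tilde O(n/\epsilon^2)$ pairs $(S,A)$ and polynomial time suffice to find edge probabilities that predict the distribution of $A$ given $S$ within expected total variation distance $\epsilon$.*

*Proof.* The seed set is the context, and the outcomes partition the sets of live edges. An empty seed set imposes no constraint. Otherwise, the outcome is $A$ exactly when no edge leaving $A$ is live and the live edges inside $A$ connect it once $S$ is contracted to a point.

Let $F$ contain the edges with both ends or neither end in $A$. Call a subset of $F$ independent if it is a forest of the contracted graph on $A$. This is a matroid. For a possible outcome the contracted graph is connected, so the spanning sets are exactly the live edge sets with outcome $A$. ∎

The same error bound then holds for the activation probability of every node. For likelihood maximization, the undirected assumption cannot be dropped.

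**Theorem 6.2.** *There is a constant $\epsilon>0$ for which it is NP-hard to find $\epsilon$-optimal edge probabilities, given a directed network and a list of possible pairs $(S,A)$.*

*Proof.* See Appendix A. ∎

## 7 Related work

Fotakis et al. (2021) learn from coarse labels over an explicitly listed label set, which would have size $2^n$ here. They and Kalavasis et al. (2026) also treat Gaussian means under convex partitions, and our learner shares their plan of maximizing a concave coarse likelihood. Boolean product distributions have been studied under truncation (Fotakis et al., 2020; Chauhan & Panageas, 2026), where the retained samples are seen in full.

Van Krieken et al. (2024) show that $\log P_p(C)$ is concave in $p$ only for conjunctions of literals. Netrapalli & Sanghavi (2012) use rates to obtain concavity for cascades with timestamps, where the likelihood splits into clauses as in Example 1. Dughmi et al. (2011) prove that the expected rank of a random set in a matroid is concave in the same rates. Theorem 3.2 concerns the probability of full rank and includes a converse. Guo & Jerrum (2019) gave the first polynomial-time sampler for connected subgraphs.

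Without timestamps, Amin et al. (2014) give guarantees for reconstructing trees. Narasimhan et al. (2015) and He et al. (2016) bound the sample complexity of proper learning on general networks, without a polynomial running time.

Theorem 5.2 is modeled on the dichotomies of Schaefer (1978) and Thapper & Živný (2016). Reducing from Max-Cut through a two-valued gadget is standard in that literature. Those results concern finite domains, whereas our variables range over an interval.

## 8 Limitations

The hardness results concern maximum likelihood on arbitrary data. They do not exclude efficient learning when the data follow the model, and we leave that case open for directed cascades. Theorem 5.2 assumes that literals can be observed, and its algorithm for lattices needs constraints of bounded size. The running time in Theorem 4.1 is a polynomial of high degree that we have not optimized.

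## 9 Conclusion

We characterized the Boolean observations whose log-likelihood is concave in the rates, and learned from them in polynomial time with nearly optimal sample size. We also classified the complexity of maximum likelihood for all finite languages with literals, and separated undirected from directed cascades. A natural next step is a similar classification for well-specified data.

## A Proofs

### Theorem 4.1

Let $\epsilon<1$, $a=\epsilon/(4n)$ and $b=\log(1+1/a)$. Raising a rate to $a$ multiplies the probability of any assignment by at least $e^{-a}$. So does lowering a rate to $b$, since $1-e^{-b}=1/(1+a)\ge e^{-a}$. Hence a maximizer $\theta^\circ$ of $L$ on the box $[a,b]^n$ is $(\epsilon/4)$-optimal.

To sample $M\sim P_\theta(\cdot\mid C)$, note that $F\setminus M$ is an independent set of the dual matroid, with element weights $(1-p_i)/p_i$. The independent sets of each size are the bases of a truncated matroid. Using Fact 3, we estimate the total weight of each size, draw a size, and then draw a set. This achieves total variation error $\tau$ in time polynomial in $n$, $1/\epsilon$ and $1/\tau$.

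At step $t$, draw $C\sim\mathcal D$, sample $M$ at the current point $\theta^t$, and let $g^t$ be the vector of brackets in (1). Its entries lie in $[-1,1/a]$, so its norm is at most $G=\sqrt n/a$. The box has diameter at most $D=b\sqrt n$. Let $\theta^{t+1}$ be the projection of $\theta^t+\gamma g^t$ onto the box, where $\gamma=D/(G\sqrt T)$. Expanding $\|\theta^{t+1}-\theta^\circ\|^2$ and summing gives

$$\sum_{t=1}^T\langle g^t,\theta^\circ-\theta^t\rangle\le\frac{D^2}{2\gamma}+\frac{\gamma TG^2}{2}=GD\sqrt T.$$

Each summand lies in $[-GD,GD]$. By (1), its conditional expectation is within $2\tau GD$ of $\langle\nabla L(\theta^t),\theta^\circ-\theta^t\rangle$. By Theorem 3.2, this is at least $L(\theta^\circ)-L(\theta^t)$. Let $\bar\theta$ be the average iterate. Concavity and the Azuma–Hoeffding inequality give, with probability $1-\delta$,

$$L(\theta^\circ)-L(\bar\theta)\le2\tau GD+GD\,\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt T}.$$

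This is at most $\epsilon/2$ for $\tau=\epsilon/(8GD)$ and $T=O(n^4b^2\epsilon^{-4}\log(2/\delta))$.

Finally, round $\bar\theta$ to a fixed grid $\mathcal G$ of mesh $a^2$ in the box. All partial derivatives are bounded by $1/a$, so this costs at most $na=\epsilon/4$. ∎

### Theorem 4.2

Apply Theorem 4.1 to the observations $C_1,\dots,C_m$ with accuracy $\epsilon^2/2$ and failure probability $\delta/2$. The output lies in a grid $\mathcal G$ that does not depend on the data, and $\log|\mathcal G|=O(n\log(2n/\epsilon))$. On success, $p=\hat p$ satisfies

$$\prod_{j=1}^m\sqrt{P_p(C_j)/P_{p^*}(C_j)}\ \ge\ e^{-m\epsilon^2/4}.\tag{2}$$

Fix a grid point $p$ that violates the conclusion. Any two distributions satisfy $\sum_C\sqrt{Q(C)Q'(C)}\le1-\mathrm{TV}(Q,Q')^2/2$. So the independent factors in (2) have expectation at most $1-\epsilon^2/2$. By Markov's inequality, (2) holds with probability at most $e^{-m\epsilon^2/4}$. A union bound finishes the proof when $m\ge4\epsilon^{-2}\log(2|\mathcal G|/\delta)$. ∎

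### Theorem 5.2

We first record an identity. Fix all probabilities except two, $s$ and $t$, at values in $(0,1)$. The probability of a constraint is then a function $W(s,t)$ that is affine in each argument and positive on $(0,1)^2$, and

$$\partial_s\partial_t\log W=\frac{W(0,0)W(1,1)-W(0,1)W(1,0)}{W(s,t)^2}.\tag{3}$$

In particular, the sign does not depend on $(s,t)$. Recall that $f$ is *supermodular* if $f(\max(p,q))+f(\min(p,q))\ge f(p)+f(q)$, with maxima and minima taken coordinatewise. For a smooth function on an open box, this is equivalent to nonnegative mixed partial derivatives.

**The tractable cases.** For a matroidal language, use Theorem 4.1. As $\Gamma$ is finite, the gradient can be computed directly, so no randomness is needed. For a co-matroidal language, first negate all variables.

For a lattice, the four functions theorem (Ahlswede & Daykin, 1978) applies. It gives $\mu(\mathcal A)\mu(\mathcal B)\le\mu(\mathcal A\vee\mathcal B)\mu(\mathcal A\wedge\mathcal B)$ for a product measure $\mu$, where the last two families consist of the pairwise unions and intersections. Applied to the slices at $(0,1)$ and $(1,0)$, it shows that (3) is nonnegative. So $L$ is supermodular on the grid $\mathcal G$ from the proof of Theorem 4.1. This grid contains an $(\epsilon/2)$-optimal point, since the clipping and rounding bounds hold for all constraints.

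A rational supermodular function on a product of chains can be maximized in time polynomial in their total length (Schrijver, 2003, Chapters 45 and 49). To make $L$ rational, approximate it within $\tau$ and add $2\tau(\sum_ij_i)^2$, where $j_i$ is the grid index in coordinate $i$. All mixed second differences remain nonnegative. An inverse polynomial $\tau$ changes every value by at most $\epsilon/4$.

**Hardness.** From now on, $\Gamma$ belongs to none of the three classes.

*Step 1: gadgets.* A *gadget* is a finite sum of log-likelihoods of constraints from $\Gamma$, with positive real weights. It is a continuous function $[0,1]^k\to[-\infty,0]$. Let $K^\eta$ be the open $\eta$-neighborhood of $K$ in the maximum norm. A nonempty compact set $K\subseteq[0,1]^k$ is *enforceable* if, for every $\eta\in(0,1)$, there are a gadget $g$ and a real number $c$ such that

$$g\le c+\eta\ \text{ everywhere},\qquad g\ge c-\eta\ \text{ on }K,\qquad g\le c-1/\eta\ \text{ outside }K^\eta.\tag{4}$$

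The full cube is enforceable by the empty gadget. Products of enforceable sets are enforceable, by adding gadgets of tolerance $\eta/2$.

We claim that if $K$ is enforceable and a gadget $h$ has a finite maximum $h^*$ on $K$, then $K_1=\arg\max_Kh$ is enforceable. Fix $\eta$. By compactness, we can scale $h$ so that $h<h^*-2/\eta$ on $K\setminus K_1^\eta$. The open set

$$\{h<h^*-2/\eta\}\ \cup\ \big(K_1^\eta\cap\{h<h^*+\eta/2\}\big)$$

contains $K$. So it contains $K^{\eta'}$ for some $\eta'\le\eta/2$ with $1/\eta'\ge1/\eta-h^*$. Take $g$ and $c$ for $K$ with tolerance $\eta'$. Then $g+h$ and $c+h^*$ satisfy (4) for $K_1$. Inside $K^{\eta'}$ this follows from the displayed set, and outside it follows from $h\le0$.

Call a coordinate projection of an enforceable set *expressible*. Expressible sets are thus closed under products, projections, and maximizing a gadget whose maximum is finite. Each singleton $\{q\}$ is expressible, as it maximizes $q\log p+(1-q)\log(1-p)$, with terms of weight zero omitted. Hence the gadgets that we maximize may have constants as arguments, and in particular may use restrictions of members of $\Gamma$.

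A *switch* is an expressible set $\{u,v\}$ with $0<u<v<1$. Steps 2 to 4 construct one.

*Step 2: three restrictions.* An *antipodal pair* is a constraint on $k\ge2$ variables that consists of one assignment and its complement. We claim that a constraint $C$ that is not a lattice restricts to an antipodal pair, to $x\lor y$, or to $\neg x\lor\neg y$.

Suppose it has none of these restrictions. If $A,B\in C$ differ in at least two variables, the smallest subcube containing both has a third member of $C$. By induction, $C$ contains a path from $A$ to $B$ that flips each differing variable once. If a removal is directly followed by an addition, we can swap them and stay in $C$, since otherwise we would find $\neg x\lor\neg y$. Repeating this gives a path through $A\cup B$. Symmetrically, there is a path through $A\cap B$. So $C$ is a lattice.

*Step 3: a switch from an antipodal pair.* Let $C$ be such a pair, and maximize

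$$\log P_p(C)+\kappa\sum_i\log\big(p_i(1-p_i)\big).$$

If $p_1=1/2$, then $P_p(C)\le1/2$, while some interior point has $P_p(C)>3/4$. So for small $\kappa>0$, all maximizers are interior and have $p_1\ne1/2$. They are invariant under $p\mapsto\mathbf 1-p$. Maximizing $\log(p_1(1-p_1))$ among them and projecting onto $p_1$ gives a switch.

*Step 4: a switch from a clause.* We treat $x\lor y$ together with a member $R\in\Gamma$ that is not matroidal. The case of $\neg x\lor\neg y$ and a member that is not co-matroidal is symmetric. We work in rates. For $s>0$, the gadget

$$\log(1-e^{-\theta-\theta'})-\frac{\theta+\theta'}{e^s-1}$$

is maximal exactly when $\theta+\theta'=s$. The following operations therefore preserve expressibility, provided that the result is nonempty.

1. Intersecting with $\{u\le\theta_i\le v\}$. For $u<v$, impose $\theta_i+\theta'=v$ and $\theta'+\theta''=v-u$ with fresh variables, then project these away. For $u=v$, use the gadget for a singleton.
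2. Maximizing a finite-valued gadget plus an arbitrary linear function, on a subset of $[0,s]^k$. Impose $\theta_i+\theta_i'=s$ with fresh variables. Negative literals then provide both $-\theta_i$ and $\theta_i-s$.

By Theorem 3.2, $f(\theta)=\log P_\theta(R)$ is not concave. So there is a compact box in $(0,\infty)^k$ with an interior point $z$ at which $f$ lies strictly below its concave envelope on the box. Let $\ell$ be a supergradient of the envelope at $z$, and let $K$ be the set of maximizers of $f(\theta)-\langle\ell,\theta\rangle$ on the box. Then $K$ is expressible. The envelope at $z$ is attained by a convex combination of points, all of which must lie in $K$, while $z\notin K$. So $K$ is not convex.

While $K$ has affine dimension at least two, we lower its dimension and keep it nonconvex. Let $Q$ be its convex hull. If $K$ meets some proper exposed face of $Q$ in a nonconvex set, pass to that set by operation 2. Otherwise $K$ contains every such face, and hence the relative boundary of $Q$. Pick $y\in Q\setminus K$ and a coordinate $i$ that is not constant on $K$. The affine hull of $K$ contains a line through $y$ on which $\theta_i=y_i$. This line meets $K$ on both sides of $y$. So $K\cap\{\theta_i=y_i\}$ is nonconvex, and we pass to it by operation 1.

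Eventually $K$ is a nonconvex compact subset of a line. Its projection onto a nonconstant coordinate contains two points with no others between them. Operation 1 isolates these two points. Both are positive finite rates, so they form a switch.

*Step 5: an edge gadget.* Let $\{u,v\}$ be a switch, written in probabilities. Take a member $C\in\Gamma$ that is not a lattice. Two corners $p,q$ of the cube satisfy

$$P_{\max(p,q)}(C)\,P_{\min(p,q)}(C)=0<1=P_p(C)\,P_q(C).$$

By continuity, $\log P_p(C)$ is not supermodular on the open cube. So (3) is negative for some pair of variables and some interior constants for the others. On $\{u,v\}^2$, the function $\log W(s,t)$ is therefore a positive multiple of $\mathbb 1(s\ne t)$, plus a function of $s$, plus a function of $t$. We make the latter two constant by adding multiples of the literal terms $\log s$ or $\log(1-s)$, and likewise for $t$. After scaling, we have a gadget $e$ that equals $c_0+\mathbb 1(s\ne t)$ on $\{u,v\}^2$, for some $c_0<0$.

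*Step 6: the reduction.* Max-Cut is APX-hard on cubic graphs (Alimonti & Kann, 2000). So for some $\zeta>0$, it is NP-hard to find a cut within $9\zeta N$ of the maximum in a cubic graph with $N$ vertices and edge set $E$.

Let $K$ be an enforceable set that projects onto the product of the switch and the constants of Step 5. Give each vertex its own copy of the variables of $K$. Assign the vertex to a side by comparing its switch variable with a fixed rational in $(u,v)$. On each edge, place $e$ on the two switch variables and the constants of one endpoint.

Round the weights of $e$ to rationals, and choose $\eta\le\zeta$ so small that $1/\eta\ge3|c_0|$ and

$$\big|e-c_0-\mathbb 1(\text{the edge is cut})\big|\le\zeta\quad\text{on }K^\eta\times K^\eta.$$

On each vertex, place the gadget $g$ from (4), with its weights rounded up to rationals. As all terms are nonpositive, the upper bounds in (4) persist. Fine enough rounding keeps $g\ge c-2\eta$ on $K$. All these choices depend only on $\Gamma$ and $\zeta$.

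Let $\Phi$ be the sum of all gadgets. Encoding a maximum cut by points of $K$ gives

$$\max\Phi\ge N(c-2\eta)+|E|(c_0-\zeta)+\mathrm{OPT}.$$

For an arbitrary $p$, a vertex outside $K^\eta$ contributes at most $c-3|c_0|$, and each of its three edges contributes at most $0=c_0+|c_0|$. Hence

$$\Phi(p)\le N(c+\eta)+|E|(c_0+\zeta)+\mathrm{cut}(p).$$

As $|E|=3N/2$, we get $\mathrm{OPT}-\mathrm{cut}(p)\le\max\Phi-\Phi(p)+6\zeta N$. Clearing denominators turns $\Phi$ into a data set of size $O(N)$, with $\Phi=\omega L$ for a total weight $\omega=O(N)$. For a small enough constant $\epsilon$, every $\epsilon$-optimal vector therefore gives a cut within $9\zeta N$ of the maximum. ∎

### Theorem 6.2

Consider the language of the literals, the clause $x\lor y$, and

$$R=(x\land y)\lor(x\land y')\lor(y\land x').$$

Setting $y'$ to true gives $x\lor(y\land x')$, so $R$ is not matroidal. Run the preceding reduction with $R$ in Step 4 and the clause in Step 5. Each vertex applies $R$ to a single tuple of variables. Every clause either attaches a fresh variable to an existing one or joins two copies of the switch variable. So we can color the variables 1 and 2 such that every clause has one color, and every copy of $R$ has $x,x'$ of color 1 and $y,y'$ of color 2.

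Build a network with two hubs $H_1,H_2$. For each variable $x$ of color $j$, add a node $r_x$, an *entry edge* $H_{3-j}\to r_x$, and an *exit edge* $r_x\to H_j$. The exit edge represents $x$. Replace each constraint by one observation, where $j$ denotes the color of $x$.

| Constraint | Seed set $S$ | Further active nodes $A\setminus S$ |
|---|---|---|
| $\neg x$ | $r_x$ | none |
| $x$ | $r_x$ | $H_j$ |
| $x\lor y$ | $r_x,r_y$ | $H_j$ |
| $R$ | $r_x,r_y$ | $H_1,H_2,r_{x'},r_{y'}$ |

In each row, the observation is equivalent to the stated constraint on the exit edges together with a conjunction of literals on the entry edges. For the last row, the entry edges of $r_{x'}$ and $r_{y'}$ must be live, those of all other unseeded nodes must be dead, and both hubs must be reached. The last condition is exactly $R$.

The log-likelihood is therefore that of the hard instance plus a function of the entry edges alone. The two parts share no variables, so an $\epsilon$-optimal vector for the network restricts to an $\epsilon$-optimal vector for the hard instance. ∎
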